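# Five Orders of Regret: What Prior Knowledge Can Achieve in Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the non-Bayesian restless bandit model of opportunistic spectrum access, a player selects $K$ of $N$ arms in each slot, and each arm is a finite Markov chain with unknown active and passive dynamics. Dai, Gai and Krishnamachari bounded the regret by $Z_1G(n)\ln n+Z_2\ln n+Z_3G(n)+Z_4$, where $G$ diverges arbitrarily slowly, and sought the least prior knowledge that removes $G$. This paper determines the effect of any prior knowledge, described by an arbitrary set of possible models. We prove that the best attainable order for the expected number of wrong selections is one of exactly five: $1$, $G(n)$, $\log^* n$, $\ln n$ and $G(n)\ln n$. We give a necessary and sufficient condition for each. For irreducible passive chains the order $\log^* n$ disappears, leaving exactly the four terms of the bound above. The classification extends to reward regret when, in each model, deviating from the best arms is either costly or can yield a steady profit. One consequence is that bounds on stationary distributions, rewards and gaps do not suffice for logarithmic regret.

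## I. Introduction

Multi-armed bandits describe a player who must learn about several options while using them. In the restless version, the arms keep evolving when they are not selected. This is the situation of a secondary user in a cognitive radio network, who can sense only a few channels at a time.

Guarantees for this problem usually come in pairs. Given certain bounds on the chains, the regret against the best fixed arms is $O(\ln n)$. Without them, it is $O(G(n)\ln n)$ for any divergent $G$. Dai, Gai and Krishnamachari [1] argued that their policy needs less information than earlier ones to reach the first order. This raises the question of exactly what information is needed, and of what other orders information can produce.

In this paper we answer both questions. Prior knowledge is any set $\Theta$ of models. It may couple the parameters of different arms and allow unboundedly many states, and it need not be compact or even measurable. We show that only five orders are possible, and we characterize the sets having each.

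The result contains gaps that hold for every $\Theta$. Suppose some policy makes $o(\ln n)$ wrong selections at a specified rate, such as $\sqrt{\ln n}$ or $\ln\ln n$. Then another makes only $O(\log^* n)$. If the passive chains are irreducible, every divergent rate is then attainable. Our policies establish these orders, but they are not designed for computational efficiency.

Section II reviews earlier work and Section III defines the problem. Section IV proves the classification for wrong selections, and Section V treats reward regret. Section VI shows that all five orders occur, and Section VII concludes.

## II. Related Work

Lai and Robbins [2] established the logarithmic order for i.i.d. arms, and Anantharam *et al.* [3] extended it to parametric rested chains. For restless arms, Tekin and Liu [4] and Liu *et al.* [5] obtained logarithmic regret from eigenvalue bounds. These papers and [1] use a slowly growing factor when such bounds are unavailable, and the device remains in use [6].

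The closest work is by Hira *et al.* [7], who consider hidden states. They show that rarely switching policies have super-logarithmic regret without prior knowledge, and that a bound on the bias functions restores the logarithmic order. Their results concern these two particular forms of knowledge.

Structured classes were studied by Agrawal *et al.* [8] for finite parameter sets. Graves and Lai [9] and Dong and Ma [10] found the coefficient of $\ln n$ under regularity conditions. Our program (2) is of the Graves–Lai kind, and Lemma 2 follows the estimate-then-test pattern of [10]. Lattimore and Munos [11] gave a sufficient condition for bounded regret with i.i.d. arms, together with a partial converse.

Classifications of rates are known for Lipschitz bandits [12] and supervised learning [13], and the latter inspired the form of our theorem. The use of countable unions of closed sets comes from the testing criterion of Dembo and Peres [14]. We know of no earlier classification for restless bandits.

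## III. Problem Formulation

There are $N$ arms, of which the player selects $K<N$ per slot. States belong to a countable set of labels, and label $x$ carries reward $r(x)\in[0,1]$. A *model* $\theta$ gives each arm $i$:

- a finite state set $S_i$ and an initial law $\nu_i$ that is positive on $S_i$;
- an irreducible active matrix $P_i$ and an arbitrary passive matrix $Q_i$.

The player sees the states of the selected arms and collects their rewards. The arms then move independently, by $P_i$ if selected and by $Q_i$ otherwise. Policies may randomize.

Let $\mu_i$ be the stationary mean reward under $P_i$. As in [1], the set $A(\theta)$ of the $K$ arms with largest means is assumed unique. Let $\mu^*$ be the sum of their means. A slot is *wrong* if the selected set is not $A(\theta)$. Write $W_\theta(n)$ for the expected number of wrong slots up to time $n$, and $\mathrm{Reg}_\theta(n)$ for $n\mu^*$ minus the expected total reward.

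Let $h_i$ solve the Poisson equation $h_i-P_ih_i=r-\mu_i$. In a slot that is not wrong, $\mu^*$ minus the reward equals the conditional mean increment of $\sum_{i\in A(\theta)}h_i$. In a wrong slot both quantities are bounded. Telescoping gives
$$|\mathrm{Reg}_\theta(n)|\le C_\theta\,(1+W_\theta(n)),\tag{1}$$
and the same bound holds between bounded stopping times.

A *rate* is a nondecreasing function $R:\mathbb N\to[1,\infty)$. It is *achievable* on a nonempty set $\Theta$ if one policy has $W_\theta(n)=O(R(n))$ for every $\theta\in\Theta$. The constant may depend on $\theta$. Put $\tau_1=2$, $\tau_{v+1}=2^{\tau_v}$ and $\log^*n=\min\{v:\tau_v\ge n\}$.

**Cells.** The *type* of a model consists of its state sets, the zero patterns of its matrices, and $A(\theta)$. A *cell* is a nonempty compact set of models of one type. On a cell, $C_\theta$ is bounded and the positive entries of $P_i,Q_i,\nu_i$ are at least some $\eta>0$. Also, the expected number of consecutive selections needed to see a given state is at most some $H$.

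The set of all models is a countable union of cells: fix a type, and require the positive entries and the gap between the $K$th and $(K+1)$th means to be at least $1/m$. A *cover* of $\Theta$ is a sequence of cells $F_1,F_2,\dots$ whose union contains $\Theta$. We write $\Lambda_j=F_1\cup\dots\cup F_j$.

**Probes.** In the *probe* $e=(i,x,d)$, arm $i$ is seen in state $x$, left passive for $d\ge0$ slots, and selected again. Given the past, the outcome has law $p_e^\theta=(P_iQ_i^d)(x,\cdot)$. Every selection of an arm other than its first is a probe.

The *weight* $\kappa_e$ is $1$ if $i\notin A(\theta)$ and $d$ if $i\in A(\theta)$. First selections are weighted in the same way. The total weight of all selections is at most $2K$ times the number of wrong slots.

Conversely, to perform $e$ deliberately, select $i$ until it shows $x$, omit it for $d$ slots, and select it again, using the set $A(\theta)$ whenever these instructions allow. In expectation this takes at most $H+d+1$ slots, of which at most $(H+1)\kappa_e$ are wrong.

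**Rivals.** A model $\lambda$ is a *rival* of $\theta$ if $A(\lambda)\ne A(\theta)$ although $S_i$ and $P_i$ agree for all $i\in A(\theta)$. There are three kinds.

- A rival is *exposed at depth $D$* if $S_i^\theta\not\subseteq S_i^\lambda$ for some $i$, or if $p_e^\theta(y)>0=p_e^\lambda(y)$ for some $y$ and some probe with $d\le D$. It is *exposed* if this holds for some $D$.
- An unexposed rival is *fading* if some state of an arm $i\notin A(\theta)$ is recurrent for $Q_i^\theta$ and transient for $Q_i^\lambda$.
- Every other rival is *persistent*.

The kind and depth of a rival depend only on the two types. Write $I_e(\theta,\lambda)=\mathrm{KL}(p_e^\theta\|p_e^\lambda)$, and define
$$c(\theta,\Lambda)=\inf\Big\{\sum_e\kappa_ew_e:\ \sum_ew_eI_e(\theta,\lambda)\ge1\text{ for all persistent rivals }\lambda\in\Lambda\text{ of }\theta\Big\},\tag{2}$$
where $w\ge0$ has finite support. Put $c_{kj}=\sup_{\theta\in F_k}c(\theta,\Lambda_j)$.

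Consider the following conditions on a cover. In each, both the models and their rivals range over $\bigcup_jF_j$.

- **(C1)** For each $k$, all rivals of members of $F_k$ are exposed at some common depth $D_k$.
- **(C2)** All rivals are exposed.
- **(C3)** No rival is persistent.
- **(C4)** $\sup_jc_{kj}<\infty$ for each $k$.
- **(C5)** No requirement.

Each condition implies the next. The *level* of $\Theta$ is the least $m$ for which some cover satisfies (C$m$).

## IV. Analysis for Wrong Selections

### A. Algorithm Design

Fix a cover that attains the level of $\Theta$, and a rate $R$ allowed for that level by Theorem 1 below. The policy runs a succession of *trials*. The trial of $F_k$ acts as if the model lay in $F_k$ and quits when the evidence disagrees. In its description, $A$, $S_i$ and the weights are those of $F_k$. All distances are entrywise maxima.

> **Algorithm 1: Trial of the cell $F_k$**
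>
> 1. Select each arm for a fixed number of slots. Quit unless every state of every $S_i$ has been seen.
> 2. For rounds $v=v_0,v_0+1,\dots$:
>    - Select $A$ for $n_v$ slots.
>    - Run the audits assigned to round $v$, and quit if one fails.
>    - Run check $v$, and quit if it fails.

Step 1 is long enough to fail with probability at most $1/20$ on $F_k$. Once it is passed, every probe of $F_k$ can be performed, whatever the true model is.

**Audits.** Audit $D$ performs each probe with $d\le D$ a fixed number of times. It passes if every outcome possible on $F_k$ occurs and the frequencies are within $1/(D+1)$ of the laws of some $\theta\in F_k$. The number of repetitions exceeds $D$ and makes the failure probability on $F_k$ at most $2^{-D}/40$.

At level 1 we run only audit $D_k$, in the first round. At other levels, let $g_D$ be the sum of $d+1$ over all probes performed in audits $0,\dots,D$. Audit $D$ is assigned to the first round with $g_D\le\min\{R(n_v),n_v\}$.

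**Checks at levels 1–3.** Here $n_v=\tau_v$. Perform each probe $(i,x,0)$ with $i\in A$ exactly $n_v^4$ times. The check fails unless the frequencies are within $1/n_v$ of the laws of some $\theta\in F_k$.

At level 3 the check has a second part. For each $i\notin A$ and each state $y$ recurrent for $Q_i$, choose $x$ with $P_i(x,y)>0$ and put $d=|S_i|!\,n_v^2$. An *attempt* repeats $(i,x,d)$ a fixed number of times and succeeds if the outcome $y$ occurs. By Fact 1 below, this number can be chosen independently of $v$ so that the success probability on $F_k$ is at least $0.9$. Attempts for $y$ continue until one succeeds. The check fails as soon as the failed attempts of the whole trial outnumber the successful ones.

**Checks at levels 4–5.** Here $n_v=2^{2^v}$. Run the test of Lemma 2 with $s=10\ln n_v$ and $j=j(v)$. The nondecreasing sequence $j(v)$ tends to infinity slowly enough that $s\ge s_0(k,j(v))$ and
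$$(c_{k,j(v)}+2)\ln n_v=O(R(n_v)).\tag{3}$$
At level 4, (3) follows from (C4). At level 5 it can be arranged because each $c_{kj}$ is finite (Lemma 1) and $R(n)/\ln n\to\infty$.

### B. Regret Analysis

**Theorem 1.** *Let $\Theta$ be any nonempty set of models. Its achievable rates are exactly the following.*

| Level | $R$ is achievable if and only if | Order |
|---|---|---|
| 1 | always | $1$ |
| 2 | $R(n)\to\infty$ | $G(n)$ |
| 3 | $\liminf R(n)/\log^*n>0$ | $\log^*n$ |
| 4 | $\liminf R(n)/\ln n>0$ | $\ln n$ |
| 5 | $R(n)/\ln n\to\infty$ | $G(n)\ln n$ |

We prepare the proof with two facts and three lemmas.

**Fact 1.** *Let $Q$ be a stochastic matrix on $m$ states whose positive entries are at least $\eta$. There are $a,C>0$ and $\rho<1$, depending only on $m$ and $\eta$, such that for all $x$ and $d$:*

- *if $y$ is transient, then $Q^d(x,y)\le C\rho^d$;*
- *if $y$ is recurrent, then $Q^d(x,y)$ is zero or at least $a$, and $Q^d(y,y)\ge a$ whenever $m!$ divides $d$.*

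For the first claim, a recurrent class is entered within $m$ steps with probability at least $\eta^m$. For the second, put $M=m!$. The state $y$ has a loop in $Q^M$ and lies in a closed communicating class of $Q^M$, so $Q^{Mt}(y,y)\ge\eta^{Mm}$ for all $t$. Any path to $y$ can be shortened to at most $Mm$ steps without changing its length modulo $M$. Thus $a=\eta^{2Mm}$ works.

**Fact 2** (see [15]). *For any event $E$,*
$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\ln(1/\mathbb P'(E))-\ln2.$$
*On a finite set, KL is jointly lower semicontinuous, and $m$ independent samples from $p$ have empirical law $q$ with probability at most $e^{-m\mathrm{KL}(q\|p)}$.*

We also use two consequences of irreducibility. Suppose $S_i^\theta\subseteq S_i^\lambda$. First, if the active rows of the two models agree at every $x\in S_i^\theta$, then $S_i$ and $P_i$ agree entirely.

Second, let $\eta,\eta'$ be the constants of cells containing $\theta,\lambda$. Every column of $P_i^\theta$ has a positive entry and $\nu_i^\lambda\ge\eta'$, so entrywise
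$$\nu_i^\theta(Q_i^\theta)^d\le\eta^{-1}\sum_{x\in S_i^\theta}p^\theta_{(i,x,d)},\qquad \nu_i^\lambda(Q_i^\lambda)^d\ge\eta'p^\lambda_{(i,x,d)}\ \text{ for each }x.\tag{4}$$
Hence, if a rival $\lambda$ is not exposed at depth $t$, every history of $t+1$ slots possible under $\theta$ is possible under $\lambda$.

**Lemma 1.** *Each $c_{kj}$ is finite. Moreover, there is $\beta=\beta(k,j)$ such that for every $\theta\in F_k$ and every persistent rival $\lambda\in\Lambda_j$:*

*(a) $I_e(\theta,\lambda)\le\beta\kappa_e$ for every probe $e$;*

*(b) a first selection of arm $i$ after $d$ passive slots has divergence at most $\beta+\eta^{-1}\sum_xI_{(i,x,d)}(\theta,\lambda)$, where $\eta$ is the constant of $F_k$.*

*Proof.* These pairs $(\theta,\lambda)$ form a compact set. The sum of $I_e$ over probes with $d=0$ is positive on it, since otherwise the two models would have the same best set. By lower semicontinuity it has a positive minimum. A constant $w$ on these probes therefore shows $c_{kj}<\infty$.

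For (a), use $I_e\le\sum_yp_e^\theta(y)\ln(1/p_e^\lambda(y))$. Whenever $p_e^\theta(y)>0$ we have $p_e^\lambda(y)\ge(\eta')^{d+1}$. This settles $i\in A(\theta)$ with $d\ge1$, while $I_e=0$ for $i\in A(\theta)$ with $d=0$.

Now let $i\notin A(\theta)$. A state transient for $Q_i^\theta$ contributes at most $C\rho^d(d+1)\ln(1/\eta')$, which is bounded. A state recurrent for $Q_i^\theta$ is recurrent for $Q_i^\lambda$, so its positive probabilities under $\lambda$ are bounded below by Fact 1.

For (b), the same inequality and (4) bound the divergence by
$$\eta^{-1}\sum_{x,y}p^\theta_{(i,x,d)}(y)\ln\frac1{\eta'p^\lambda_{(i,x,d)}(y)}\le\eta^{-1}\sum_x\Big(I_{(i,x,d)}+\ln\frac{|S_i^\theta|}{\eta'}\Big).\qquad\blacksquare$$

**Lemma 2.** *Let $\Lambda'$ consist of the models in $\Lambda_j$ whose state sets contain those of $F_k$ and whose best set differs from that of $F_k$. For all $s\ge s_0(k,j)$ there is a test, made of probes, such that:*

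- *its total weight is at most $4s(c_{kj}+2)$, and its total of $d+1$ is at most $s^2$;*
- *it fails with probability at most $1/s$ on $F_k$;*
- *it passes with probability at most $e^{-s}$ on $\Lambda'$.*

*Proof.* Fix $\theta\in F_k$, and take $w$ feasible for $c(\theta,\Lambda_j)$ with weight at most $c_{kj}+1/2$. We enlarge $w$ in two steps.

Consider the finitely many cells of $\Lambda'$ that contain exposed or fading rivals. For an exposed cell, some probe has infinite divergence throughout the cell. For a fading cell, Facts 1 and 2 give probes of weight $1$ whose divergence is arbitrarily large throughout it. Adding total weight at most $1/2$, we obtain $\sum_ew_eI_e\ge1$ for all rivals in $\Lambda'$.

The set of $\lambda\in\Lambda'$ with $\sum_ew_eI_e\le1/2$ is compact and contains no rival. On it, the divergences of the probes $(i,x,0)$ with $i\in A$ have a sum bounded away from zero. These probes have weight zero. Increasing their coefficients gives $\sum_ew_eI_e>1/2$ on all of $\Lambda'$, with weight at most $c_{kj}+1$.

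By lower semicontinuity and compactness, there is $\epsilon>0$ such that
$$\sum_ew_e\mathrm{KL}(q_e\|p_e^\lambda)>\tfrac12\quad\text{for all }\lambda\in\Lambda'\tag{5}$$
whenever $q$ is within $4\epsilon$ of $p^\theta$ on the support of $w$. The models whose laws are within $\epsilon$ there form a neighborhood of $\theta$. Choose finitely many triples $(\theta_\alpha,w_\alpha,\epsilon_\alpha)$ whose neighborhoods cover $F_k$.

The test first performs each probe in their supports $\lceil\sqrt s\rceil$ times. It picks $\alpha$ for which the frequencies on the support of $w_\alpha$ are within $2\epsilon_\alpha$ of $p^{\theta_\alpha}$, and fails if there is none. It then performs each probe $e$ afresh $\lceil4sw_{\alpha,e}\rceil$ times. It passes if the new frequencies are within $4\epsilon_\alpha$ of $p^{\theta_\alpha}$.

On $F_k$ the test passes whenever all frequencies are within $\min_\alpha\epsilon_\alpha$ of the truth. By Hoeffding's inequality, it fails with probability $e^{-\Omega(\sqrt s)}$. On $\Lambda'$, Fact 2 and (5) give each passing vector of frequencies conditional probability at most $e^{-2s}$, and the number of such vectors is polynomial in $s$. The weight is at most $4s(c_{kj}+1)+O(\sqrt s)$, and there are $O(s)$ probes with bounded delays. All claims follow for large $s$. ∎

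**Lemma 3.** *For a suitable $v_0$, the following hold whatever preceded the trial of $F_k$. On $F_k$, it never quits with probability at least $2/3$. On $F_l$, its first $n$ slots contain at most $u_{kl}R(n)$ wrong slots in expectation, for a finite constant $u_{kl}$.*

*Proof.* On $F_k$, Step 1 and the audits together fail with probability at most $1/10$. The frequency checks fail with probability $O(e^{-2n_v^2})$ and the tests with probability at most $1/(10\ln n_v)$. For large $v_0$ these sum to at most $1/10$. By the gambler's ruin bound, failed attempts ever outnumber successful ones with probability at most $1/9$. The total is below $1/3$.

Now let the true model be $\lambda\in F_l$. We may assume that its state sets contain those of $F_k$, since otherwise the trial ends at Step 1.

*Suppose $A(\lambda)=A$.* The probes of round $v$ begin after slot $n_v$. It therefore suffices to show that their total weight through round $v$ is $O(R(n_v))$. The audits satisfy this by construction, and the frequency checks have weight zero. At level 3 there are $O(v)=O(\log^*n_v)$ attempts, since failures exceed successes by at most one. At levels 4 and 5, use Lemma 2, (3) and $\sum_{u\le v}\ln n_u\le2\ln n_v$.

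*Suppose $A(\lambda)\ne A$.* We bound the expected duration of the trial. Once begun, round $v$ has expected length $O(n_v^4)$. It is thus enough to show that round $v$ is completed with probability $O(n_{v+1}^{-5})$, uniformly on $F_l$.

At levels 4 and 5, Lemma 2 gives the bound $e^{-s}=n_{v+1}^{-5}$ once $j(v)\ge l$. At levels 1–3 we have $n_{v+1}^{-5}=2^{-5n_v}$, and there are three cases.

1. $F_l$ contains no rival of a member of $F_k$. By compactness, the active rows checked by the trial are at distance at least some $\delta>0$ between the two cells. The check passes with probability $O(e^{-\delta^2n_v^4/2})$.
2. $F_l$ contains an exposed rival. Exposure depends only on types, so every $\lambda\in F_l$ surely fails a certain audit, which is run in a fixed round.
3. $F_l$ contains a fading rival, so the level is 3. One of the required outcomes $y$ is then passively transient for every $\lambda\in F_l$. It is obtained in round $v$ with probability $O(v\rho^{n_v^2})$.

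Each bound is $O(2^{-5n_v})$. ∎

*Proof of Theorem 1.* **Achievability.** Let $J(m)$ be the largest $J\le m$ with $\sum_{k,l\le J}u_{kl}\le m$, or $1$ if there is none. Then $J(m)\to\infty$. Stage $m$ of the policy runs the trials of $F_1,\dots,F_{J(m)}$ in order. If all of them quit, stage $m+1$ begins.

Let $\theta\in F_l$. From some stage $m_0$ on, each stage includes the trial of $F_l$ and costs at most $mR(n)$ wrong slots in conditional expectation. Stage $m\ge m_0$ is reached with probability at most $2^{-(m-m_0)}$. Hence
$$W_\theta(n)\le O(R(n))+R(n)\sum_{m\ge m_0}m2^{-(m-m_0)}=O(R(n)).\tag{6}$$

**Necessity.** Suppose a policy achieves $R$ on $\Theta$. Within a type, $W_\theta(n)$ is a polynomial in the parameters. Intersect countably many cells covering all models with the closed conditions "$W_\theta(n)\le MR(n)$ for all $n$", for $M=1,2,\dots$. The nonempty intersections form a cover of $\Theta$ with $W_\theta\le M_kR$ on all of $F_k$. The four implications below, taken in contrapositive form, complete the proof.

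*(i) If $\gamma=\liminf R(n)/\ln n$ is finite, this cover satisfies (C4).*

Fix $\theta\in F_k$ and $j$, and let $n\to\infty$ along a sequence attaining $\gamma$. Let $E$ be the event that $A(\theta)$ is selected in at least half of the first $n$ slots. By Markov's inequality, $\mathbb P_\theta(E)\to1$ and $\mathbb P_\lambda(E)=O(\ln n/n)$, uniformly over persistent rivals $\lambda\in\Lambda_j$. By Fact 2, the laws of the history have divergence at least $(1-o(1))\ln n$.

For $e=(i,x,d)$, let $m_e$ be the expected number of occurrences of $e$ by time $n$, plus $\eta^{-1}$ times the probability that arm $i$ is first selected in slot $d+1\le n$. Both are computed under $\theta$. The chain rule and Lemma 1(b) give
$$(1-o(1))\ln n\le N\beta+\sum_em_eI_e(\theta,\lambda).$$
So $w_e=2m_e/\ln n$ is feasible in (2) for large $n$. With $S=\max_i|S_i^\theta|$, we have $\sum_e\kappa_em_e\le2K(1+S/\eta)W_\theta(n)$. Therefore
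$$c_{kj}\le4K(1+S/\eta)M_k\gamma,\tag{7}$$
and the right side does not depend on $j$.

*(ii) If $\gamma=0$, this cover satisfies (C3).*

By (7), every $c_{kj}$ is zero. A persistent rival would give $c_{kj}\ge1/\beta$ by Lemma 1(a).

*(iii) If $\liminf R(n)/\log^*n=0$, this cover satisfies (C2).*

Suppose $\theta\in F_k$ has an unexposed rival $\lambda\in F_l$. Take a large $n$ with $R(n)\le L:=\log^*n$. Consider the windows $(\tau_v,\tau_{v+2}]$ for even $v$ with $L/2\le v\le L-3$. They are disjoint, end before $n$, and number at least $L/5$.

Let $(t,T]$ be one of them, and let $E$ be the event that $A(\theta)$ is selected throughout it. Through slot $t+1$, the likelihood ratio of $\lambda$ to $\theta$ is at least $(\eta')^{N(t+1)}$ on every history possible under $\theta$. On $E$ it then stays constant until $T$. Thus
$$(T-t)(\eta')^{N(t+1)}\,\mathbb P_\theta(E)\le W_\lambda(n)\le M_lL\le t.$$
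Since $T=2^{2^t}$, we get $\mathbb P_\theta(E)\le1/2$. Every window therefore contributes at least $1/2$ to $W_\theta(n)$, so $M_kR(n)\ge L/10$. This contradicts the hypothesis.

*(iv) If $R$ is bounded, some cover satisfies (C1).*

Under each $\theta\in\Theta$ the number of wrong slots is almost surely finite. We may therefore refine the cover by the closed conditions
$$\mathbb P_\theta(\text{no wrong slot in }(t,n])\ge\tfrac12\quad\text{for all }n,$$
one for each $t$. Let $\theta$ lie in a cell with parameter $t$, and suppose a rival $\lambda$ in the cover is not exposed at depth $t$.

The likelihood ratio $Z$ of $\lambda$ to $\theta$ through slot $t+1$ is then positive $\mathbb P_\theta$-almost surely. It stays constant while $A(\theta)$ is selected from slot $t+1$ on. Let $E$ be the event that this continues forever, so that $\mathbb P_\theta(E)\ge1/2$. Then $W_\lambda(n)\ge(n-t)\,\mathbb E_\theta[Z\mathbf 1_E]\to\infty$, although $W_\lambda$ is bounded. Hence (C1) holds with depth $t$. ∎

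### C. Corollaries

**Corollary 1.** *If no passive matrix in $\Theta$ has a transient state, the level is not 3.*

*Proof.* Discard the cells whose types do not occur in $\Theta$. No fading rivals remain, so (C3) implies (C2). ∎

The criterion is particularly simple for Gilbert–Elliott channels and other positive chains. Recall that an $F_\sigma$ set is a countable union of closed sets.

**Corollary 2.** *Suppose all models in $\Theta$ have the same state sets and all entries of $P_i,Q_i$ are positive. Then the level is 1 or 4. It is 1 exactly when, for each set $A$ of $K$ arms,*
$$X_A=\{(P_i^\theta)_{i\in A}:\theta\in\Theta,\ A(\theta)=A\}\quad\text{and}\quad Y_A=\{(P_i^\theta)_{i\in A}:\theta\in\Theta,\ A(\theta)\ne A\}$$
*are contained in disjoint $F_\sigma$ sets.*

*Proof.* Use only cells of positive models with these state sets. By continuity of the stationary means, changing the best set of a member of $F_k$ requires changing some active entry by at least some $\delta_k>0$. Pinsker's inequality gives $\sum_{e:\,d=0}I_e\ge2\delta_k^2$ for all rivals, so (C4) holds. All rivals are persistent, so each of (C1)–(C3) says that the cover contains no rivals.

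If it contains none, projecting its cells gives the disjoint $F_\sigma$ sets. Conversely, suppose $X'_A\supseteq X_A$ and $Y'_A\supseteq Y_A$ are such sets. Consider the models whose active matrices on $A(\theta)$ lie in $X'_{A(\theta)}$ and on every other $K$-set $B$ lie in $Y'_B$. They form a countable union of cells that contains $\Theta$ and has no rivals. ∎

## V. Analysis for Reward Regret

By (1), every achievable rate also bounds the reward regret. The converse needs care, because a dynamic policy may outperform the best fixed arms.

Call a model *static* if there are $a,b>0$ with $\mathrm{Reg}(n)\ge aW(n)-b$ for all policies and all $n$. Call it *profitable* if some policy $\varphi$ for $M$ slots has expected reward above $M\mu^*$ from every initial joint state.

Models with i.i.d. arms are static. More generally, if $A_t$ is the selected set and $X_i(t)$ is the state of arm $i$, telescoping all the $h_i$ gives
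$$\mathrm{Reg}(n)=\mathbb E\sum_{t\le n}\Big[\mu^*-\sum_{i\in A_t}\mu_i+\sum_{i\notin A_t}(h_i-Q_ih_i)(X_i(t))\Big]+O(1).\tag{8}$$
So a model is static if $Q_ih_i\le h_i$ for all $i$. This includes rested arms, and is a pointwise form of the self-degrading condition of [7].

### A. Algorithm Design

We add a second kind of trial, with parameters $(\varphi,M,B,\epsilon,b)$. We take $\varphi$ to be a finite decision tree and all parameters and probabilities rational, so there are countably many such trials.

> **Algorithm 2: Profit trial**
>
> 1. Set $\hat\mu=0$.
> 2. For cycles $v=1,2,\dots$:
>    - Select each arm in turn for $v$ consecutive slots.
>    - Set $\hat\mu$ to the sum of the $K$ largest of these sample means.
>    - Run $\varphi$ a total of $Bv$ times.
> 3. Throughout, quit after slot $t$ of the trial if its total reward is below $t(\hat\mu+\epsilon)-b$.

### B. Regret Analysis

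**Theorem 2.** *Suppose every model in $\Theta$ is static or profitable, and let $\Theta_s$ be the static ones. For an unbounded rate $R$, the following are equivalent:*

- *some policy has $\mathrm{Reg}_\theta(n)\le O(R(n))$ for all $\theta\in\Theta$;*
- *$R$ is achievable on $\Theta_s$ (vacuously so if $\Theta_s$ is empty).*

*Consequently, the rates attainable for reward regret form one of the five families of Theorem 1.*

**Lemma 4.** *On any cell, and whatever the past, a profit trial has expected regret at most*
$$u-\tfrac{\epsilon n}2\,\mathbb P(\text{it survives }n\text{ slots})$$
*in its first $n$ slots, for a finite constant $u$. For each profitable model, some profit trial never quits with probability at least $2/3$, whatever the past.*

*Proof.* By the Poisson equation and Azuma's inequality, the estimate from cycle $v$ errs by more than $\epsilon/2$ with probability $e^{-\Omega(v)}$. It is used only up to slot $O(v^2)$. So the last slot $T$ at which such an inaccurate value of $\hat\mu$ is in use has bounded mean.

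If the trial survives slot $t$, its realized regret is at most $b+t(\mu^*-\hat\mu-\epsilon)\le b+KT-\epsilon t/2$. The quitting slot adds at most $K$. This proves the first claim.

For a profitable model, choose $\varphi$ and $\epsilon$ so that each run has conditional mean reward at least $M(\mu^*+4\epsilon)$. Choose $B$ so large that the estimation slots lower the average over a cycle by at most $\epsilon$. By Azuma's inequality and the bound on $\mathbb ET$, there is $b'$ such that, with probability at least $2/3$, both $T\le b'$ and the total reward exceeds $t(\mu^*+2\epsilon)-b'$ for all $t$. On this event the trial with $b\ge(K+1)b'$ never quits. ∎

*Proof of Theorem 2.* Necessity is immediate from the definition of a static model.

For sufficiency, Theorem 1 lets us replace $R$ by $\min\{R,\sqrt n\}$. Take a cover of $\Theta_s$ attaining its level, or any single model if $\Theta_s$ is empty. If the level is 1, use the level 2 trials, so that all audits are run. Merge the cell trials and the profit trials into one list.

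By (1) and Lemmas 3 and 4, the $k$th trial in this list has expected regret at most $u_{kl}R(n)$ on $F_l$, for new constants $u_{kl}$. Run stages as before, but skip each trial independently with probability $1/4$. A trial that lasted forever with probability $2/3$ now does so with probability $1/2$. The calculation (6) gives regret $O(R(n))$ on $\Theta_s$.

Now let $\lambda$ be profitable, and consider the contribution of each trial.

- A cell trial with best set $A(\lambda)$ contributes $O(R(n))=o(n)$. The corresponding case of Lemma 3 did not use membership in the cover.
- Any other cell trial ends almost surely, and so contributes $o(n)$. Indeed, if Step 1 is passed, the active rows of $\lambda$ are at positive distance from those of the cell, so the audits pass with probability tending to zero.
- Each profit trial contributes at most a constant.
- The trial supplied by Lemma 4 is, with positive probability, the first trial not skipped. Its first occurrence thus contributes at most $O(1)-\delta n$ for some $\delta>0$.

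That last trial appears in all late stages, so the probability $q_m$ of going beyond stage $m$ tends to zero. For large $m$ we obtain $\limsup_n\mathrm{Reg}_\lambda(n)/n\le-\delta+Kq_m<0$. The regret is therefore bounded above.

Finally, either a bounded rate is attainable, in which case all rates are, or the attainable rates are the unbounded ones achievable on $\Theta_s$. Both possibilities are among the five families. ∎

### C. Corollary

For irreducible aperiodic chains, the models omitted by Theorem 2 are borderline ones.

**Corollary 3.** *If all $P_i,Q_i$ are irreducible and aperiodic and the model is not profitable, then $\mathrm{Reg}(n)\ge-b$ for all policies and all $n$, for some constant $b$. Hence any positive charge for selecting an arm outside $A(\theta)$ makes the model static.*

*Proof.* Let $s_t$ be the reward in slot $t$ minus $\mu^*$. Let $V_n$ be the maximum of $\mathbb E\sum_{t\le\sigma}s_t$ over initial joint states $x$, policies, and stopping times $\sigma\le n$. It suffices to bound $V_n$. Fix a deterministic maximizer. Its expected surplus at any earlier stopping time is nonnegative, because the remaining surplus is at most $V_n$.

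Let $\nu_i^*$ be stationary for $P_i$ if $i\in A(\theta)$ and for $Q_i$ otherwise, and let $a>0$ be the smallest entry of these laws. Run the maximizer from the product law $\nu^*$. When arm $i$ is first selected, after $d$ slots, and shows $y$, continue only with probability $aQ_i^d(x_i,y)/(\nu_i^*Q_i^d)(y)\le1$.

Let $M_t$ count the distinct arms selected through slot $t$. A history survives with $a^{M_t}$ times its probability from $x$. The expected surplus is thus at least $\mathbb E_x\sum_{t\le\sigma}a^{M_t}s_t-K$. Now
$$a^{M_t}=a^N+\sum_{m=0}^{N-1}(a^m-a^{m+1})\mathbf 1\{M_t\le m\}.$$
Each indicator cuts the sum at a stopping time, so the surplus is at least $a^NV_n-K$.

Selecting $A(\theta)$ for long enough brings any initial state arbitrarily close to $\nu^*$, at bounded cost by (1). Padding the end with $A(\theta)$ also has bounded cost. So unbounded $V_n$ would make the model profitable. ∎

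## VI. Examples

### A. Channel Models and Parameters

Let $N=2$ and $K=1$, and let arm 1 have a single state with reward $1/2$. In the model $\theta_0$, arm 2 has a single state $z_0$ with reward $1/4$. In each model $\lambda$ below, arm 2 also has states $z_1,z_2,\dots$ with reward $1$, and is the best arm.

Each such $\lambda$ is a rival of $\theta_0$, and there are no other rival pairs. Singletons form a cover, and every cover contains these pairs. So the level can be read from $f(d)=p^\lambda_{(2,z_0,d)}(z_0)$. The divergence of that probe is $\ln(1/f(d))$.

1. The class $\{\theta_0\}$ has level 1.

2. For $j\ge2$, let $\lambda_j$ have states $z_0,\dots,z_{j+1}$. Passively, $z_m$ moves to $z_{m-1}$ for $m\ge1$, and $z_0$ moves to $z_j$ or $z_{j+1}$ with equal probability. Every active row gives $z_0$ mass $1/5$. The row of $z_0$ spreads the rest evenly over $z_1,\dots,z_{j-1}$, and the other rows over $z_1,\dots,z_{j+1}$. Then $f(d)>0$ for $d<j$ and $f(j)=0$. So $\{\theta_0,\lambda_2,\lambda_3,\dots\}$ has level 2.

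3. Let $\lambda$ have states $z_0,z_1$, with both active rows equal to $(1/5,4/5)$. Passively, $z_1$ is absorbing and $z_0$ moves to it with probability $1/2$. Then $f(d)=2^{-d}/5$, the rival is fading, and $\{\theta_0,\lambda\}$ has level 3.

4. With the same $P$ and with $Q=P$, the rival is persistent and the level is 4.

5. For $\epsilon=1/2,1/3,\dots$, let $\lambda_\epsilon$ have states $z_0,z_1$ and change state with probability $\epsilon$ when active. Let $Q(z_0,z_1)=\epsilon/4$ and $Q(z_1,z_0)=1/2$. By induction $f(d)\ge1-\epsilon$ for all $d$, so $c(\theta_0,\{\lambda_\epsilon\})\to\infty$ as $\epsilon\to0$. These models together with $\theta_0$ have level 5.

All of these models are static, so all five orders also occur for reward regret. Under $\theta_0$ we have $\mathrm{Reg}=W/4$. In Examples 2–4, a wrong slot loses $7/20$ and raises the next expected reward of arm 2 by at most $3/20$. In Example 5 the gap is $1/8$ and $Qh-h\le3/32$, so (8) applies.

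### B. Discussion

All chains in Examples 1, 2, 4 and 5 are irreducible and aperiodic. By Corollary 1, the possible orders for such chains are therefore exactly $G(n)\ln n$, $\ln n$, $G(n)$ and $1$, the four terms of the bound in [1].

Example 5 corrects a claim of [1]. Its chains are reversible, with at most two states, stationary probabilities at least $1/2$ and gaps at least $1/8$. One constant step length thus meets the condition given in [1, Sec. IV-C] for the whole class. Yet no policy has logarithmic regret on this class. The cause is the constant in [1, Lemma 2], which must depend on mixing and here has order $1/\epsilon$. The near-logarithmic order of [1] is optimal even with those bounds known.

Finally, covers cannot be replaced by a condition on pairs of models in $\Theta$. Adapting a testing problem of Cover [16], let arm 1 be i.i.d. Bernoulli with mean $x\in[0.4,0.6]$. Let arm 2 be i.i.d. Bernoulli with mean $0.1$ if $x$ is rational and $0.9$ otherwise. No model has a rival in this class, so the Graves–Lai lower bound is zero everywhere. However, the irrational points do not form an $F_\sigma$ set, and Corollary 2 shows that the optimal order is $\ln n$.

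## VII. Conclusion

We have determined the best order of wrong selections in finite-state restless bandits with observed states and a unique best set, for every set of models the player might be given. There are five orders, each with an exact criterion, and four remain when the passive chains have no transient states. The same list governs reward regret for classes of static and profitable models. Reward regret for the remaining models, and the extensions to ties and hidden states, are left open.
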